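# Exact Leader-Follower Density Control of Finite Swarms and a Cube-Root Law for the Number of Leaders

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $n$ Brownian followers repelled by $N$ controlled leaders, through an exponential kernel, on a periodic domain of dimension at most three. We show that a pairwise feedback removes the mean-field error altogether. Under it, agents sampled independently from any smooth positive solution of the continuum model remain independent samples of that solution, for every $n$ and $N$. For a smooth positive target and a leaders' mass above the continuum feasibility threshold, we then make the followers converge in law to independent samples of the target, from any initial configuration and even with one leader. If the leaders add an arbitrarily small dither, convergence is exponential at a rate independent of $n$ and $N$. Below the threshold, no strategy succeeds for large $n$. For a fixed mass above it, the least number of leaders that succeed with long-run root-mean-square speed at most $V\ge1$ is of order $1+(n/V^2)^{1/3}$. With dither and a larger, explicit mass, exponential convergence extends to followers with smooth gradient interactions.

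## I. Introduction

Controllers for large swarms are usually designed on equations for densities and then applied to finitely many agents. Maffettone, Boldini, Porfiri and di Bernardo [1] carried out this program for leaders that repel diffusive followers. They found the least leaders' mass $\widehat M$ for which a target density is a steady state, and stabilized the target under a bound on its curvature. Their finite swarms show a residual error in simulations, and they leave convergence at finite size open. The survey [2] regards the certification of this passage between scales as the leading open challenge of the approach.

One would expect the answer to be an error bound that vanishes as the populations grow. We show that, at the level of probability laws, the error can be made zero. Finitely many leaders produce a fluctuating velocity field, which biases the followers and correlates them. If each leader also moves with the followers that it pushes, the two motions combine into a divergence-free probability current. The product of the continuum densities then solves the Fokker–Planck equation of the finite system.

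### A. Related work and main contributions

Mean-field limits justify leader-follower continuum models as the populations grow [3], [4]. The closest finite-size guarantee that we know is due to Kalise, Moschen and Pavliotis [5]. They actuate every agent and prove that a swarm starting near its target stays within the sampling error for exponentially long times. For a different shepherding model, Lama and di Bernardo [6] observed numerically that the number of herders must grow like the square root of the number of targets.

Drifts that preserve a prescribed measure are classical in sampling [7]–[9]. Chase-and-run couplings are studied in nonreciprocal physics [10], and a weighted Poisson equation also defines the gain of the feedback particle filter [11]. We borrow these ideas. In our problem the followers' equation cannot be altered, so the whole correction must come from the leaders.

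Our main contributions are as follows. (*i*) We implement smooth positive continuum trajectories exactly with any number of agents (Theorem 2). (*ii*) We prove that $\widehat M$ is the threshold for exact control of finite swarms of all sizes, leaving open only the case of equality (Theorems 1 and 3). (*iii*) We determine, up to constants, how many leaders of a given mean-square speed are needed; the lower bound covers all causal strategies (Theorem 4). (*iv*) We obtain global exponential convergence for interacting followers, under a sufficient condition on the mass and with dither (Theorem 5).

## II. Mathematical preliminaries

Let $\Omega=(\mathbb R/2\pi\mathbb Z)^d$ with $d\in\{1,2,3\}$, and write $\hat\phi(\xi)=\int_\Omega e^{-i\xi\cdot x}\phi(x)\,dx$. Unless stated otherwise, $c,C>0$ may depend on the fixed model data and the target, but not on $n$, $N$ or time.

**Definition 1 (Repulsive kernel).** For $L>0$, let
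$$G(x)=L\sum_{\ell\in\mathbb Z^d}e^{-|x+2\pi\ell|/L},\qquad f=-\nabla G,\qquad f(0)=0 .$$

For $d=1$ this is the kernel of [1], and for $d=2,3$ it is its radial version. We have
$$\hat G(\xi)=c\,(1+L^2|\xi|^2)^{-(d+1)/2},\qquad |\nabla^i f(x)|\le C_i|x|^{-i}\quad(x\neq0). \tag{1}$$
If $d=1$, all derivatives of $f$ are bounded on $\Omega\setminus\{0\}$.

**Definition 2 (Entropy).** We set $H(P|\Pi)=\int\log(P/\Pi)\,dP$ and $I(P|\Pi)=\int|\nabla\log(P/\Pi)|^2dP$. We write $I_x$, $I_y$ when the gradient is taken in the variables $x$ or $y$ only. For a positive function $r$, let $\omega(r)=\min r/\max r$.

**Lemma 1 (Logarithmic Sobolev inequality [12, Ch. 5]).** If $\Pi$ is a product of smooth probability densities on $\Omega$, each with $\omega\ge\omega_0$, then $2\omega_0H(P|\Pi)\le I(P|\Pi)$.

**Lemma 2 (Entropy growth).** Let $dX_k=b_k\,dt+\sqrt{2D}\,dB_k$, $k\le n$, with adapted drifts bounded by a fixed constant, and let $P^F_t$ be the joint law. For a smooth positive probability density $\bar\rho$ and any initial law,
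$$H(P^F_1|\bar\rho^{\otimes n})\le Cn,\qquad H(P^F_{t+\tau}|\bar\rho^{\otimes n})\le H(P^F_t|\bar\rho^{\otimes n})+Cn\tau .$$

*Proof.* By Girsanov's theorem, a bounded change of the drifts for a time $\tau$ costs at most $Cn\tau$ in path entropy. For the first bound, fix the initial points, compare with Brownian motion, whose density at time one is bounded, and use convexity. For the second, compare with the stationary diffusion of drift $D\nabla\log\bar\rho$. ∎

**Lemma 3 (Maximal inequality [13, Thms. 2.14.2 and 2.14.5]).** Let $X_1,\dots,X_n$ be independent with law $r$, and let $\mathcal F$ be a class of functions with envelope $F$. Suppose that, for $0<\varepsilon<1$, it is covered by $\exp(C_0\varepsilon^{-3/2})$ brackets of $L^2(r)$-width $\varepsilon\|F\|_{L^2(r)}$. Then
$$\Big\|\sup_{\phi\in\mathcal F}\Big|\frac1n\sum_k\phi(X_k)-\int\phi\,dr\Big|\Big\|_{L^4}\le C\big(n^{-1/2}\|F\|_{L^2(r)}+n^{-3/4}\|F\|_{L^4(r)}\big),$$
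where $C$ depends only on $C_0$.

**Lemma 4 (Poisson equation).** Let $F(x,y)$ have zero integral in $y$ and be a finite sum of smooth functions multiplied by $1$, $G(x-y)$ or a component of $f(x-y)$. Let $p>0$ be smooth and let $\nabla_y\cdot(p\nabla_y\psi)=F$. Then $\nabla_y\psi$ is continuous, smooth for $x\ne y$, and Lipschitz if $d=1$. This holds jointly in any further parameters on which the data depend smoothly.

*Proof.* Use the variable $z=y-x$. The right-hand side is a smooth function of $x$ and the parameters, with values in $L^\infty_z$ and in $C^\infty(\{z\neq0\})$. The solution operator maps $L^\infty$ into $W^{2,r}$ for all $r<\infty$, and into $W^{2,\infty}$ if $d=1$. Sobolev embedding and interior regularity give the claims. ∎

## III. Model

The followers $X_1,\dots,X_n$ and the leaders $Y_1,\dots,Y_N$ obey
$$dX_k=q\sum_{j=1}^N f(X_k-Y_j)\,dt+\sqrt{2D}\,dB_k,\qquad dY_j=u_j\,dt+\sqrt{2\sigma}\,dB'_j , \tag{2}$$
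with $D>0$ and independent Brownian motions. The leaders' mass is $M=qN$. The discrete model of [1] has $q=1/(n+N)$ and $\sigma=0$. We allow any $q>0$, and take $\sigma=0$ unless a *dither* $\sigma>0$ is mentioned. We write $P_t$ for the law of $(X,Y)$ and $P^F_t$ for that of $X$.

In terms of probability densities $\rho$ and $p$ of followers and leaders, the continuum model is
$$\partial_t\rho+\nabla\cdot(\rho\,Mf*p)=D\Delta\rho,\qquad \partial_tp+\nabla\cdot(pv)=0. \tag{3}$$

Since $f$ is discontinuous and the noise may be degenerate, the closed loop needs some care.

**Definition 3 (Regular drift).** A drift on $\Omega^{n+N}$ is *regular* if it equals $\beta_0(t,x,y)+\sum_{k,j}E_{kj}f(x_k-y_j)$, with constant matrices $E_{kj}$ and continuous $\beta_0$. We also require, locally uniformly in time, that $\beta_0$ be Lipschitz if $d=1$, and locally Lipschitz off the collision set $\mathcal C=\bigcup_{k,j}\{x_k=y_j\}$ if $d\geq2$.

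**Lemma 5 (Dissipation).** Suppose that the closed loop has a regular drift, and that its Fokker–Planck equation has a smooth positive distributional solution $\Pi_t$ of unit mass. Then the closed loop has a unique strong solution for every absolutely continuous initial law. Moreover, let $\mathcal D_t\ge0$ be weakly lower semicontinuous functionals such that $\mathcal D_t(P)\le DI_x(P|\Pi_t)+\sigma I_y(P|\Pi_t)$ for smooth positive $P$. Then
$$H(P_T|\Pi_T)+\int_s^T\mathcal D_t(P_t)\,dt\le H(P_s|\Pi_s),\qquad s\le T. \tag{4}$$

The proof is in Appendix A.

## IV. Problem statement

Fix a smooth positive probability density $\bar\rho$. A *strategy* is a progressively measurable choice of the velocities $u_j$, with $\mathbb E|u_j|^2$ locally integrable in time. It may use the whole past and private randomness.

**Definition 4 (Exact control).** A strategy achieves *exact control* if $P^F_t\to\bar\rho^{\otimes n}$ in total variation. Its *speed* $V$ is given by
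$$V^2=\overline{\mathbb E}\,\frac1N\sum_j|u_j|^2,\qquad\text{where}\quad\overline{\mathbb E}F=\limsup_{T\to\infty}\frac1T\int_0^T\mathbb EF_t\,dt .$$

**Remark 1.** Under exact control the followers become unbiased, independent samples of the target. Their empirical measure retains the fluctuations of such a sample, and no others.

## V. Feasibility analysis

By (1), there is a unique smooth $\phi_0$ of zero mean with $G*\phi_0=D\log\bar\rho+\text{const}$. Set
$$\widehat M=|\Omega|\max\phi_0,\qquad \bar\mu=\frac M{|\Omega|}-\phi_0 .$$
Then $\int\bar\mu=M$ and $f*\bar\mu=D\nabla\log\bar\rho$. Also, $\bar\mu>0$ if and only if $M>\widehat M$. For $d=1$, $\widehat M$ is the threshold of [1, Thm. 1].

We use the notation
$$\eta=\frac1n\sum_k\delta_{X_k}-\bar\rho,\qquad\mu=q\sum_j\delta_{Y_j},\qquad\nu=\mu-\bar\mu,\qquad b=f*\mu .$$
By Itô's formula, for smooth $\varphi$ the drift of $\int\varphi\,d\eta$ is
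$$\int(D\Delta\varphi+b\cdot\nabla\varphi)\,d\eta+\int\bar\rho\,\nabla\varphi\cdot(f*\nu)\,dx. \tag{5}$$
Given a smooth $\psi$, let $\varphi$ be the zero-mean solution of $G*\nabla\cdot(\bar\rho\nabla\varphi)=\psi+\text{const}$. Integration by parts, (1) and elliptic regularity give
$$\int\bar\rho\,\nabla\varphi\cdot(f*\nu)\,dx=\int\psi\,d\nu,\qquad\|\varphi\|_{H^{r+1-d}}\le C_r\|\psi\|_{H^r}. \tag{6}$$

**Theorem 1 (Necessity of the threshold).** Let $0<M<\widehat M$, and let $d_1$ be the 1-Wasserstein distance between the followers' empirical measure and $\bar\rho$. There is $c>0$ such that $\overline{\mathbb E}d_1\ge c$ for all $n$, $N$ and all strategies, with or without dither. In particular, there is $n_0$, independent of $N$, such that exact control is impossible for $n\ge n_0$.

*Proof.* Since $\bar\mu$ is negative somewhere, there is a smooth $\psi\ge0$ with $\int\psi\bar\mu=-1$. Take $\varphi$ as in (6). The last term of (5) is then at least one.

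To bound the first term, let $\zeta_\varepsilon$ be a smooth cutoff around the origin at scale $\varepsilon\le1$. The function $(1-\zeta_\varepsilon)f$ has Lipschitz constant at most $C/\varepsilon$. Moreover, $|\zeta_\varepsilon f|\le C\zeta_\varepsilon$, and every translate of $\zeta_\varepsilon$ has empirical integral at most $C(\varepsilon+d_1/\varepsilon)$. So the first term of (5) is bounded in modulus by $C(\varepsilon+d_1/\varepsilon)$.

As $\int\varphi\,d\eta$ is bounded, time averaging gives $1\le C(\varepsilon+\overline{\mathbb E}d_1/\varepsilon)$. A small fixed $\varepsilon$ proves the first claim. The second follows because $\mathbb Ed_1\to0$ for independent samples as $n\to\infty$. ∎

## VI. Control design

### A. Exact continuification

We allow each leader its own density, which will be useful in Section VII. Let $\rho,p^1,\dots,p^N$ be positive probability densities and $v^1,\dots,v^N$ vector fields, all smooth on $[0,\infty)\times\Omega$. Assume that each $(p^j,v^j)$ solves the second equation in (3), and that $\rho$ solves the first with $p=\frac1N\sum_jp^j$. Any smooth positive solution of (3) qualifies, with $p^j=p$ and $v^j=v$.

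Suppressing time, set $w^j(x,y)=f(x-y)-(f*p^j)(x)$. We seek a field $g^j(x,y)$, a gradient in $y$, with
$$\nabla_x\cdot\big(\rho(x)p^j(y)w^j\big)+\nabla_y\cdot\big(\rho(x)p^j(y)g^j\big)=0. \tag{7}$$
Since $\nabla_yG(x-y)=f(x-y)$, we write $g^j=f(x-y)+\nabla_y\psi^j$. The singular terms in (7) cancel, leaving
$$\nabla_y\cdot(p^j\nabla_y\psi^j)=p^j(y)\Big[\frac{\nabla\cdot(\rho\,f*p^j)}{\rho}(x)-f(x-y)\cdot\big(\nabla\log\rho(x)+\nabla\log p^j(y)\big)\Big].$$
The right-hand side has zero integral in $y$. Thus $g^j$ exists and is unique, and Lemma 4 applies to $\nabla_y\psi^j$. Integrating (7) in $x$ shows that
$$\int g^j(x,y)\rho(x)\,dx=0. \tag{8}$$
The feedback is
$$u_j=v^j(Y_j)+\sigma\nabla\log p^j(Y_j)+q\sum_{k=1}^ng^j(X_k,Y_j). \tag{9}$$

**Theorem 2 (Exact continuification).** Let $n,N\ge1$, $\sigma\ge0$ and $\Pi_t=\rho_t^{\otimes n}\otimes p^1_t\otimes\dots\otimes p^N_t$. Under (9), $H(P_t|\Pi_t)$ is nonincreasing. In particular, if $P_0=\Pi_0$, then $P_t=\Pi_t$ for all $t$. Moreover, with $\lambda_F=D\inf_t\omega(\rho_t)$ and $\lambda=\min\{\lambda_F,\sigma\inf_{t,j}\omega(p^j_t)\}$,
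$$2\lambda_F\int_0^\infty H(P^F_t|\rho_t^{\otimes n})\,dt\le H(P_0|\Pi_0),\qquad H(P_t|\Pi_t)\le e^{-2\lambda t}H(P_0|\Pi_0). \tag{10}$$

*Proof.* The drift of follower $k$ is $M(f*p)(x_k)+q\sum_jw^j(x_k,y_j)$. Without the terms $w^j$ and $g^j$, the agents are decoupled and $\Pi_t$ solves their Fokker–Planck equation. These terms add to the equation the expression
$$q\sum_{k,j}\frac{\Pi}{\rho(x_k)p^j(y_j)}\Big[\nabla_x\cdot(\rho p^jw^j)+\nabla_y\cdot(\rho p^jg^j)\Big](x_k,y_j),$$
which vanishes by (7). The drift is regular by Lemma 4, so Lemma 5 applies.

Because $\Pi$ is a product, $\nabla\log(P^F/\rho^{\otimes n})$ is the conditional expectation of $\nabla_x\log(P/\Pi)$ given $x$. Jensen's inequality and Lemma 1 therefore allow $\mathcal D_t(P)=2\lambda_FH(P^F|\rho_t^{\otimes n})$ in (4). Lemma 1 also allows $\mathcal D_t(P)=2\lambda H(P|\Pi_t)$. These two choices give (10). ∎

**Remark 2.** The implementation in [1] evaluates the continuum control at the leaders' positions, using estimated densities. Law (9) adds a sum over pairs and estimates no density. For uniform $\rho$ and $p^j$ we have $g^j=f(x-y)$: each leader moves with the sum of the velocities that it imparts to the followers.

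### B. Regulation from arbitrary configurations

Let $M>\widehat M$. We use the stationary solution $\rho=\bar\rho$, $p^j=\bar\mu/M$, $v^j=0$. During $[0,1]$, each leader travels without dither, at constant velocity, to an independent random point of law $p^j$. From time one on, it follows (9).

**Theorem 3 (Exact control at every size).** Let $M>\widehat M$ and $n,N\ge1$. From every initial configuration, this strategy achieves exact control. Without dither, $|u_j|\le C(1+qn)$ and
$$H(P^F_t|\bar\rho^{\otimes n})\to0,\qquad\int_1^\infty H(P^F_t|\bar\rho^{\otimes n})\,dt\le Cn .$$
With any dither $\sigma>0$,
$$H(P^F_t|\bar\rho^{\otimes n})\le Cn\,e^{-2\lambda(t-1)}\quad(t\geq1),\qquad\lambda=\min\{D\omega(\bar\rho),\sigma\omega(\bar\mu)\}.$$

*Proof.* At time one the leaders have the correct product law. Lemma 2, applied conditionally on their destinations, gives $H(P_1|\Pi)\le Cn$. The two quantitative estimates follow from (10), and the bound on $u_j$ from the boundedness of $g^j$.

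Write $H_t=H(P^F_t|\bar\rho^{\otimes n})$. By Lemma 2, $H_t\le\tau^{-1}\int_{t-\tau}^tH_s\,ds+Cn\tau$. Letting $t\to\infty$ and then $\tau\to0$ gives $H_t\to0$. Pinsker's inequality yields convergence in total variation. ∎

**Remark 3.** In the normalization of [1] we have $qn<1$, so the velocities are bounded uniformly in the size of the swarm. Unlike [1], we need no bound on $\Delta\log\bar\rho$. For instance, the von Mises target $\bar\rho\propto e^{\kappa\cos x}$ is reached whenever $M>\pi D\kappa(1+L^{-2})$, without the restriction $\kappa<2$.

## VII. Number and speed of the leaders

One leader suffices in Theorem 3, but it may have to be fast. We now fix the total mass, so that $q=M/N$, and determine the trade-off.

**Theorem 4 (Cube-root law).** Fix $M>\widehat M$ and let $\sigma=0$.

1. For all $n,N$ and every initial configuration, some strategy achieves exact control with speed $V\le C\sqrt{n/N^3}$.
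2. Every strategy that achieves exact control with speed $V$, from any initial law, satisfies $n\le C(1+V)^2N^3$.

Consequently, for $V\ge1$, the least number $N^*$ of leaders achieving exact control with speed at most $V$ satisfies
$$c\big(1+(n/V^2)^{1/3}\big)\le N^*\le C\big(1+(n/V^2)^{1/3}\big).$$

### A. Proof of the upper bound

We use stratified sampling, so that each leader patrols a small region. Let $h=N^{-1/d}$.

*Step 1: the leaders' densities.* Divide $\Omega$ into $N$ boxes of equal volume and diameter at most $Ch$. To do so, repeatedly cut a box that is to contain $m\geq2$ pieces across its longest side, in the ratio $\lfloor m/2\rfloor:\lceil m/2\rceil$. Aspect ratios never exceed three.

Convolve the uniform law on each box with a Gaussian of covariance $h^2\mathrm{Id}$. The resulting densities average to the uniform one. Push them forward by a fixed smooth diffeomorphism that carries the uniform density to $\bar\mu/M$ [14]. We obtain smooth positive $p^j$ with $q\sum_jp^j=\bar\mu$ and
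$$\operatorname{Var}_{p^j}\theta\le Ch^2\int|\nabla\theta|^2p^j\quad\text{for all }\theta,\qquad\int|\nabla\log p^j|^2p^j\le Ch^{-2}. \tag{11}$$
Indeed, Poincaré constants add under convolution, convolution does not increase the Gaussian's Fisher information, and the diffeomorphism only changes the constants. We use (9) with these $p^j$, with $\rho=\bar\rho$ and $v^j=0$.

*Step 2: the speed under $\Pi$.* Fix $j$. For $\xi\neq0$, let $g_\xi(y)$ be the gradient field that solves $\nabla\cdot(p^jg_\xi)=-p^j\,(e^{-i\xi\cdot y}-\hat p^j(\xi))$. Its $L^2(p^j)$ norm is the supremum of $|\int\theta e^{-i\xi\cdot y}p^j|$ over $\theta$ with $\int\theta p^j=0$ and $\int|\nabla\theta|^2p^j\le1$.

Applying the Poincaré inequality to both factors bounds this norm by $Ch^2|\xi|$. Integrating by parts and using both parts of (11) bounds it by $C/|\xi|$. Expanding (7) in Fourier series gives
$$g^j(x,y)=\frac1{|\Omega|}\sum_{\xi\ne0}e^{i\xi\cdot x}\,\hat f(\xi)\cdot\big(i\xi+\nabla\log\bar\rho(x)\big)\,g_\xi(y).$$
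By Parseval's identity in $x$, (1) and $d\le3$,
$$\iint|g^j|^2\bar\rho\,p^j\le C\sum_{\xi\ne0}|\xi|^{2-2d}\min\{h^4|\xi|^2,|\xi|^{-2}\}\le Ch^d .$$
Independence and (8) now yield $\mathbb E_\Pi|u_j|^2\le Cq^2nh^d\le Cn/N^3$.

*Step 3: the speed under the actual law.* The proof of Theorem 3 applies to these $p^j$. Given $\varepsilon>0$, run that strategy until $H(P^F_t|\bar\rho^{\otimes n})\le\varepsilon$. Then move the leaders, within a short time $\tau$, to fresh independent points of laws $p^j$, and resume (9). This single move does not affect the long-run speed.

Lemma 2, applied conditionally on the new points, gives $H(P_{t+\tau}|\Pi)\le\varepsilon+Cn\tau$. By Theorem 2 this bound persists, and exact control follows as before. The feedback is bounded for fixed $n,N$. Hence, by Pinsker's inequality, small enough $\varepsilon$ and $\tau$ give $V^2\le Cn/N^3$. ∎

### B. Proof of the lower bound

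The velocity field of $N$ leaders must be uneven at the scale of their spacing. This unevenness correlates the followers, and we show that undoing the correlations requires speed.

Choose $h=2\pi/m$, with $m$ an integer, so that $c\le Nh^d\le\varepsilon_0$. Here $\varepsilon_0$ is a small constant fixed in Step 1. We may assume $nh^d\ge1$, since otherwise $n\le CN$.

Tile $\Omega$ by cubes $Q$ of side $h$ and center $c_Q$, and let $Q^*$ be the concentric cube of side $4h$. Take a smooth partition of unity $\chi_Q=\chi((\cdot-c_Q)/h)$, with $\chi\ge0$ supported in $[-1,1]^d$ and $\chi_Q\ge c_0>0$ on $Q$.

Let $\Gamma_0$ be an even $C^6$ function on $\mathbb R^d$, supported in the unit ball, whose Fourier transform is comparable to $|\xi|^{2d}(1+|\xi|)^{-20}$. To construct it, take the Bessel kernel with transform $(1+|\xi|^2)^{-10}$, multiply it by $\theta*\theta$ for a smooth even bump $\theta$ of small support, and apply $(-\Delta)^d$. Set
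$$\Gamma=h^{-d}\Gamma_0(\cdot/h),\qquad a(\xi)=\hat\Gamma(\xi)\asymp|h\xi|^{2d}(1+|h\xi|)^{-20}.$$
Let $W$ be the zero-mean solution of $\Delta W=-\nabla\cdot(\bar\rho\,f*\nu)$, and define
$$\mathcal E=\int(\Gamma*\nabla W)\cdot\nabla W,\qquad A^2=\sum_Q\mu(Q)^2,\qquad\mathbf e=(\overline{\mathbb E}\mathcal E)^{1/2}<\infty .$$

*Step 1: the energy $\mathcal E$ cannot be small.* Every nonzero $\mu(Q)$ is at least $q$, so $A^2\ge M^2/N$. For $\psi=\sum_Q\mu(Q)\chi_Q$,
$$\int\psi\,d\nu\ge c_0A^2-\|\bar\mu\|_\infty Mh^d\ge\tfrac12c_0A^2,$$
provided $\varepsilon_0$ is small. With $\varphi$ as in (6), we have $\int\psi\,d\nu=-\int\nabla\varphi\cdot\nabla W$. The Cauchy–Schwarz inequality in Fourier variables and (6) give
$$\int\psi\,d\nu\le C\mathcal E^{1/2}h^{-d}\big(\|\psi\|_{L^2}+h^{10}\|\psi\|_{H^{10}}\big)\le C\mathcal E^{1/2}h^{-d/2}A .$$
Hence, for every configuration of the leaders,
$$A^2\le Ch^{-d}\mathcal E,\qquad\mathcal E\ge c/N^2. \tag{12}$$

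*Step 2: a balance law.* Consider the bounded function of the configuration
$$\Phi=\int\Gamma*W\,d\eta-\frac D2\int\Gamma*\eta\,d\eta .$$
Its first term equals $\int\Theta\,d\nu$, where $\Theta=G*\nabla\cdot(\bar\rho\nabla\Delta^{-1}\Gamma*\eta)$ depends only on the followers. The last term of (5) equals $\int W\Delta\varphi$. We apply Itô's formula, using (5) with $\varphi=\Gamma*(W-D\eta)$. The mixed terms in $\langle\Delta\Gamma*(W-D\eta),W+D\eta\rangle$ cancel. So the drift of $\Phi$ is $-\mathcal E+T_0+T_1+T_2+T_3$, where
$$T_0=\frac{D^2}{|\Omega|}\sum_\xi a(\xi)|\xi|^2\Big(|\hat\eta(\xi)|^2-\frac1n\Big),\qquad T_1=\int b\cdot(\Gamma*\nabla W)\,d\eta,$$
$$T_2=-D\int b\cdot(\nabla\Gamma*\eta)\,d\eta,\qquad T_3=q\sum_ju_j\cdot\nabla\Theta(Y_j).$$
The term $-1/n$ comes from the quadratic variation of $\hat\eta$.

Under exact control, $\overline{\mathbb E}$ of a bounded function of the followers is its expectation under $\bar\rho^{\otimes n}$. Under that law $\mathbb E|\hat\eta(\xi)|^2\le1/n$, so $\overline{\mathbb E}T_0\le0$. Therefore
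$$\mathbf e^2\le\overline{\mathbb E}|T_1|+\overline{\mathbb E}|T_2|+\overline{\mathbb E}|T_3|. \tag{13}$$

*Step 3: local fluctuations.* Write $[\phi]_Q=\max_{i\le2}h^i\sup_{Q^*}|\nabla^i\phi|$. Let $S_Q$ be the supremum of
$$\Big|\int\phi\,d\eta\Big|\qquad\text{and}\qquad\Big|\int\phi(x)f(x-y)\,d\eta(x)\Big|$$
over $y\in\Omega$ and scalar $\phi\in C^2$ supported in $Q^*$ with $[\phi]_Q\le1$. Let $Z_Q=\sup_Q|\nabla\Theta|$. Both are bounded functions of the followers alone, and Appendix B proves
$$\overline{\mathbb E}S_Q^4+\overline{\mathbb E}Z_Q^4\le C(h^d/n)^2. \tag{14}$$
No independence between leaders and followers is used below.

*Step 4: the term $T_1$.* Since $b=\int f(\cdot-y)\,d\mu(y)$, the partition of unity gives $|T_1|\le C\sum_QS_Q[\Gamma*\nabla W]_Q$. The rescaled embedding $H^4\subset C^2$ and the bound $(1+|h\xi|)^8a^2\le Ca$ give $\sum_Q[\Gamma*\nabla W]_Q^2\le Ch^{-d}\mathcal E$. By (14) and the Cauchy–Schwarz inequality,
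$$\overline{\mathbb E}|T_1|\le C\sqrt{N/n}\;\mathbf e. \tag{15}$$

*Step 5: the term $T_2$.* Because $\nabla\Gamma$ is odd,
$$T_2=-\frac D2\sum_Q\int d\mu(y)\iint\chi_Q(x)\big(F(x)-F(x')\big)\cdot\nabla\Gamma(x-x')\,d\eta(x)\,d\eta(x'),$$
where $F=f(\cdot-y)-f(c_Q-y)$. Define $\ell_Q(y)=1$ if $|y-c_Q|\le10h$. Otherwise, set $\ell_Q(y)=h/|y-c_Q|$ if $d\geq2$ and $\ell_Q(y)=h$ if $d=1$. For $|y-c_Q|>10h$, the derivative bounds on $f$ give $[F]_Q\le C\ell_Q(y)$.

Integrating $\chi_Q(x)\nabla\Gamma(x-x')$ against $\eta$ in either variable produces a function of the other variable. It is supported in $Q^*$, and its norm $[\,\cdot\,]_Q$ is at most $Ch^{-d-1}S_Q$. A second use of the definition of $S_Q$ bounds the double integral by $Ch^{-d-1}\ell_Q(y)S_Q^2$.

The matrix $(\sup_{Q'}\ell_Q)_{Q,Q'}$ has row and column sums at most $Ch^{1-d}$. Schur's test thus gives $|T_2|\le Ch^{-2d}A\,(\sum_QS_Q^4)^{1/2}$. By (12) and (14),
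$$\overline{\mathbb E}|T_2|\le C\,\frac{N^2}n\,\mathbf e. \tag{16}$$

*Step 6: the term $T_3$.* Two applications of the Cauchy–Schwarz inequality give
$$|T_3|\le\Big(q\sum_j|u_j|^2\Big)^{1/2}\Big(\sum_Q\mu(Q)Z_Q^2\Big)^{1/2}\le\Big(q\sum_j|u_j|^2\Big)^{1/2}A^{1/2}\Big(\sum_QZ_Q^4\Big)^{1/4}.$$
Hölder's inequality, (12) and (14) then yield
$$\overline{\mathbb E}|T_3|\le CV\,n^{-1/2}\,\mathbf e^{1/2}. \tag{17}$$

Insert (15)–(17) into (13), divide by $\mathbf e^2$, and use $\mathbf e\ge c/N$. We obtain
$$1\le C\Big((1+V)\sqrt{N^3/n}+N^3/n\Big),$$
that is, $n\le C(1+V)^2N^3$. ∎

## VIII. Extension to interacting followers

Add the drift $\frac1n\sum_{l=1}^nK(X_k-X_l)$ to follower $k$, where $K$ is the gradient of a smooth function on $\Omega$. By (1), $K=f*\gamma$ for a unique smooth $\gamma$ of zero mean. We assume neither convexity nor smallness.

**Theorem 5 (Interacting followers).** Let $M>\widehat M+|\Omega|\max\gamma$ and $\sigma>0$, and let $n/N$ lie in a fixed compact subset of $(0,\infty)$. There is a time-invariant feedback with $|u_j|\le C$ such that, from every initial configuration,
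$$H(P^F_t|\bar\rho^{\otimes n})\le Cn\,e^{-ct},\qquad t\ge1 .$$
The constants depend on $K$, $\sigma$ and the range of $n/N$, but not otherwise on $n$ or $N$.

*Proof.* We let the leaders' density depend on $x=(x_1,\dots,x_n)$:
$$p_x(y)=\frac1M\Big(\bar\mu(y)-\frac1n\sum_l\gamma(y-x_l)\Big),\qquad\Pi=\prod_k\bar\rho(x_k)\prod_jp_x(y_j).$$
By hypothesis $c\le p_x\le C$. By construction,
$$\frac1n\sum_lK(x_k-x_l)+M(f*p_x)(x_k)=D\nabla\log\bar\rho(x_k).$$
Hence the $x_k$-component of the probability current of $\Pi$ is $\Pi\sum_ja_k(x,y_j)$, where
$$a_k(x,y)=q\big(f(x_k-y)-(f*p_x)(x_k)\big)-D\nabla_{x_k}\log p_x(y),\qquad\int a_kp_x\,dy=0 .$$

*The feedback.* Define a vector $R_k$ and a matrix $J_k$ by
$$R_k=-qG(x_k-y)\nabla_yp_x-qp_x\,(f*p_x)(x_k)-D\nabla_{x_k}p_x,$$
$$J_{k,\alpha\beta}=qG(x_k-y)\,\delta_{\alpha\beta}+p_x^{-1}\partial_{y_\beta}\Delta_y^{-1}R_{k,\alpha}.$$
The vector $R_k$ has zero integral in $y$, and $\sum_\beta\partial_{y_\beta}(p_xJ_{k,\alpha\beta})=p_xa_{k,\alpha}$. Choose
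$$u_{j,\beta}=\sigma\,\partial_{y_\beta}\log p_x(y_j)-\frac1\Pi\sum_{k,\alpha}\partial_{x_{k,\alpha}}\big(\Pi\,J_{k,\alpha\beta}(x,y_j)\big).$$
The divergence of the followers' current is $\sum\partial_{x_{k,\alpha}}\partial_{y_{j,\beta}}(\Pi J_{k,\alpha\beta}(x,y_j))$, and that of the leaders' current is its negative. So $\Pi$ is stationary.

The discontinuous part of $u_j$ is $q\sum_kf(x_k-y_j)$, and Lemma 4 shows that the drift is regular. Since $|R_k|+|\nabla_{x_k}R_k|\le C/n$ and $|\nabla_{x_k}\log\Pi|\le C$, we also have $|u_j|\le C$.

*The rate.* We use a two-scale argument in the spirit of [15]. For smooth positive $P$, let $\mathcal H(x)=H(P(\cdot\,|x)\,|\,p_x^{\otimes N})$. The chain rule and Lemma 1 give
$$H(P|\Pi)=H(P^F|\bar\rho^{\otimes n})+\mathbb E\mathcal H,\qquad\mathbb E\mathcal H\le CI_y(P|\Pi).$$
Differentiating $P^F/\bar\rho^{\otimes n}=\int(P/\Pi)\,p_x^{\otimes N}dy$ yields
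$$\nabla_{x_k}\log\frac{P^F}{\bar\rho^{\otimes n}}=\mathbb E\Big[\nabla_{x_k}\log\frac P\Pi\,\Big|\,x\Big]+\sum_j\mathbb E\big[\nabla_{x_k}\log p_x(Y_j)\,\big|\,x\big].$$
The function $\nabla_{x_k}\log p_x$ is bounded by $C/n$ and has zero mean under $p_x$. By Pinsker's inequality and superadditivity of entropy, the last sum is at most $Cn^{-1}\sqrt{N\mathcal H(x)}$ in modulus. Squaring and summing over $k$,
$$I(P^F|\bar\rho^{\otimes n})\le2I_x(P|\Pi)+C(N/n)\,\mathbb E\mathcal H .$$
With Lemma 1 this gives $H(P|\Pi)\le C(I_x+I_y)$, so Lemma 5 gives exponential decay at a rate independent of the size.

Finally, the noise is nondegenerate and each agent's drift is bounded. The system is therefore well posed from every point [16], and the argument of Lemma 2 gives $H(P_1|\Pi)\le C(n+N)$. The $x$-marginal of $\Pi$ is $\bar\rho^{\otimes n}$, which completes the proof. ∎

**Remark 4.** For Kuramoto coupling $K=-J\sin x$ with $J>0$ and the von Mises target, the condition reads $M>\pi(1+L^{-2})(D\kappa+J)$. It covers couplings beyond the synchronization transition at $J=2D$.

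## IX. Conclusions

The continuum leader-follower model can be realized exactly, in law, by swarms of any size. Its feasibility threshold separates the masses that allow exact control at all sizes from those that do not. Above it, at a fixed mass and a fixed speed $V\geq1$, the number of leaders required grows like the cube root of the number of followers.

Several questions remain. (*i*) We do not settle the case $M=\widehat M$. (*ii*) Without dither, Theorem 3 gives an integrated bound and convergence, but no exponential rate. (*iii*) The lower bound in Theorem 4 concerns exact control, and approximate control may need fewer leaders. (*iv*) The mass condition in Theorem 5 is only shown to be sufficient. (*v*) The feedback uses the model and all followers' positions, and its behavior under limited sensing is open.

## Appendix

### A. Proof of Lemma 5

*Uniqueness.* Each difference $R=X_k-Y_j$ is a nondegenerate Brownian motion plus a bounded adapted drift. By Girsanov's theorem it spends zero time at the origin. If $d\ge2$ it never reaches the origin, so the local Lipschitz property gives pathwise uniqueness.

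For $d=1$ we use the occupation-time argument of Le Gall [17]. Take two solutions with the same noise and initial point, lifted to the real line. Each $R^\theta=\theta R+(1-\theta)R'$, $0\le\theta\le1$, is again a Brownian motion with bounded drift. Itô's formula, applied to a periodic second primitive of $\phi$ minus its mean, gives $\mathbb E\int_0^T\phi(R^\theta_t)\,dt\le C_T\|\phi\|_{L^1(\Omega)}$ for continuous periodic $\phi\ge0$.

Take $\phi=|f_\varepsilon'|$, where $f_\varepsilon$ mollifies $f$. Since $f$ has bounded variation, integrating in $\theta$ and using Fatou's lemma gives
$$\mathbb E\int_0^T\frac{|f(R_t)-f(R'_t)|}{|R_t-R'_t|}\,\mathbf 1_{R_t\ne R'_t}\,dt<\infty .$$
Gronwall's lemma, applied to each path, shows that the two solutions coincide.

*Existence.* Let $\beta$ be the drift and $S=\operatorname{diag}(D\,\mathrm{Id},\sigma\,\mathrm{Id})$. Split the current as
$$\Pi\beta-S\nabla\Pi=-\nabla\Delta^{-1}\partial_t\Pi+\mathcal J,\qquad\nabla\cdot\mathcal J=0 .$$
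Mollifying $\mathcal J$ in space defines drifts $\beta^\varepsilon$ for which $\Pi$ is still a solution. They are smooth in space, uniformly bounded on bounded time intervals, and converge to $\beta$ locally uniformly off $\mathcal C$.

The corresponding processes are tight. Every limit has bounded drift, hence spends zero time in $\mathcal C$, hence solves the closed loop. The Yamada–Watanabe theorem gives a unique strong solution, to which the approximations converge in law.

*Entropy.* For the drift $\beta^\varepsilon$ and a smooth positive density at time $s$, the density stays smooth and positive. Integration by parts gives $\frac d{dt}H(P_t|\Pi_t)=-DI_x-\sigma I_y$, and (4) follows. Approximate a general density of finite entropy by smooth positive ones, in $L^1$ and in entropy, and then let $\varepsilon\to0$. Lower semicontinuity and Fatou's lemma preserve (4). ∎

### B. Proof of (14)

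It suffices to take independent followers of law $\bar\rho$. Recall that $nh^d\ge1$.

*The quantity $S_Q$.* The class defining $S_Q$ has envelope $C\mathbf 1_{Q^*}$, whose $L^2(\bar\rho)$ norm is comparable to $h^{d/2}$. After rescaling, the functions $\phi$ lie in a fixed ball of $C^2$. This ball has uniform $\varepsilon$-nets of cardinality $\exp(C\varepsilon^{-d/2})$ [13, Thm. 2.7.1].

If $|y-c_Q|>10h$, the components of $\phi f(\cdot-y)$ lie in a fixed multiple of that ball. The remaining $y$ have an $\varepsilon^3h$-net whose size is polynomial in $1/\varepsilon$. For $\varepsilon\le1/2$ and $|y-y'|\le\varepsilon^3h$, (1) gives $|f(x-y)-f(x-y')|\le C\varepsilon$ unless $|x-y'|\le\varepsilon^2h$. This exceptional set has measure at most $C\varepsilon^2h^d$.

We thus obtain $\exp(C\varepsilon^{-3/2})$ brackets of width $C\varepsilon h^{d/2}$. Lemma 3 gives
$$\|S_Q\|_{L^4}\le C\big(n^{-1/2}h^{d/2}+n^{-3/4}h^{d/4}\big)\le C(h^d/n)^{1/2}.$$

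*The quantity $Z_Q$.* For $|\alpha|\le1$, each component of $\partial^\alpha\nabla\Theta(y)$ has the form $\int k_y\,d\eta$, where $k_y$ is, up to sign, a component of
$$\Gamma*\Delta^{-1}\nabla\cdot\big(\bar\rho\,\nabla\partial^\alpha\nabla G(\cdot-y)\big).$$
Multiplication by $\bar\rho$ preserves polynomial bounds on Fourier coefficients. So (1) gives $|\hat k_y(\xi)|\le Ca(\xi)|\xi|^{|\alpha|-d}$ for $\xi\ne0$, while $\hat k_y(0)=0$. It follows that $\|k_y\|_{L^2}\le Ch^{d/2-|\alpha|}$ and $\|k_y\|_\infty\le Ch^{-|\alpha|}$.

Lemma 3, applied to this single function, yields $\mathbb E|\partial^\alpha\nabla\Theta(y)|^4\le Ch^{-4|\alpha|}(h^d/n)^2$. Since $d\le3$, Sobolev's inequality gives
$$Z_Q^4\le Ch^{-d}\int_Q\big(|\nabla\Theta|^4+h^4|\nabla^2\Theta|^4\big).$$
Taking expectations completes the proof. ∎

## References

[1] G. C. Maffettone, A. Boldini, M. Porfiri, and M. di Bernardo, "Leader-follower density control of spatial dynamics in large-scale multi-agent systems," *IEEE Trans. Autom. Control*, vol. 70, no. 10, pp. 6783–6798, 2025; arXiv:2406.01804.

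[2] M. di Bernardo, "Multi-scale control of large agent populations: From density dynamics to individual actuation," arXiv:2603.15160, 2026.

[3] M. Fornasier, B. Piccoli, and F. Rossi, "Mean-field sparse optimal control," *Phil. Trans. R. Soc. A*, vol. 372, 2014.

[4] G. Albi, Y.-P. Choi, M. Piu, and S. Song, "Micro-macro and macro-macro limits for controlled leader-follower systems," arXiv:2508.04020, 2025.

[5] D. Kalise, L. M. Moschen, and G. A. Pavliotis, "Mean-field feedback control on N-agent swarms: Long-time local stabilization guarantees," arXiv:2612.45336.

[6] A. Lama and M. di Bernardo, "Shepherding and herdability in complex multiagent systems," *Phys. Rev. Research*, vol. 6, L032012, 2024.

[7] W. G. Hoover, "Canonical dynamics: Equilibrium phase-space distributions," *Phys. Rev. A*, vol. 31, 1985.

[8] C.-R. Hwang, S.-Y. Hwang-Ma, and S.-J. Sheu, "Accelerating Gaussian diffusions," *Ann. Appl. Probab.*, vol. 3, 1993.

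[9] Y.-A. Ma, T. Chen, and E. B. Fox, "A complete recipe for stochastic gradient MCMC," in *Adv. Neural Inf. Process. Syst.*, 2015.

[10] Z. Zhang and R. Garcia-Millan, "Entropy production of non-reciprocal interactions," arXiv:2209.09721, 2022.

[11] T. Yang, P. G. Mehta, and S. P. Meyn, "Feedback particle filter," *IEEE Trans. Autom. Control*, vol. 58, 2013.

[12] D. Bakry, I. Gentil, and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

[13] A. W. van der Vaart and J. A. Wellner, *Weak Convergence and Empirical Processes*. Springer, 1996.

[14] J. Moser, "On the volume elements on a manifold," *Trans. Amer. Math. Soc.*, vol. 120, 1965.

[15] N. Grunewald, F. Otto, C. Villani, and M. G. Westdickenberg, "A two-scale approach to logarithmic Sobolev inequalities and the hydrodynamic limit," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 45, 2009.

[16] A. Yu. Veretennikov, "On strong solutions and explicit formulas for solutions of stochastic integral equations," *Math. USSR Sb.*, vol. 39, 1981.

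[17] J.-F. Le Gall, "One-dimensional stochastic differential equations involving the local times of the unknown process," in *Lecture Notes in Math.*, vol. 1095. Springer, 1984.
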